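# Maximum Principle and Overshoot in the Tight Framelet Approach for Missing Data Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

A median filter never leaves the range of its data. We ask whether the thresholds in framelet-based missing data recovery can be chosen to give the same guarantee. We consider undecimated tensor product B-spline tight framelets of order $k$ in $d$ variables, with $R=(k+1)^d$ filters per level and any number of levels. Each high-pass channel is soft thresholded with its own positive threshold. For the basic iteration, we prove that thresholds which always keep the result in the range of the initial image exist if and only if $R\le4$. For the variant with fixed low-frequency coefficients, they never exist. When one pixel is missing, the basic iteration can assign it a value at least $c_dR^{1/4}$ times the sup norm of the initial image, whatever the thresholds. This order is sharp for one level with equal thresholds. Finally, thresholding the channels of each level jointly makes the basic iteration preserve the range for all $k$ and $d$, provided the thresholds decay fast enough with the level.

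## 1 Introduction

In missing data recovery, an image is known on a set $\Lambda$ and has to be filled in on the complement $\mathcal N$. A basic stability requirement is the *maximum principle*: if the data and the initial guess lie in an interval, so should the result. It is particularly natural for salt-pepper noise, where corrupted pixels are recognized by their extreme values.

The framelet algorithm of Cai, Chan and Shen [2] repeatedly soft thresholds the coefficients of the image in a B-spline tight frame and then restores the known pixels. Cai, Chan, Shen and Shen [1] obtained a convergence factor by fixing the low-frequency coefficients. They used thresholds proportional to the $\ell_1$ norms of the filters and decaying geometrically with the level. They also argued, in the Euclidean norm, that more redundancy tends to reduce the jumps at the boundary of $\Lambda$. This leads to two questions. Does some choice of thresholds give a maximum principle? If not, how does the overshoot depend on the redundancy?

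The closest earlier results concern Haar wavelets. Coifman and Donoho [5] introduced translation invariant thresholding to suppress Gibbs oscillations. Mrázek, Weickert and Steidl [9] proved stability results, including an extremum principle, for one level of univariate shift-invariant Haar shrinkage. Level-dependent Haar thresholds were studied in [10, 12], and coupled shrinkage of the bivariate Haar channels in [8, 14]. For general framelets, Han [6] proved that *linear* truncated expansions show the Gibbs phenomenon when the generators have at least two vanishing moments. That result does not cover the B-spline systems, whose linear truncations are averages. Error bounds for frame-based recovery, such as [3], are mean square estimates. We know of no earlier result that decides the maximum principle for spline framelet thresholding beyond the Haar case.

In this paper we decide it for every order, dimension and number of levels. The algorithm of [2] admits positive thresholds with a maximum principle exactly when there are at most four filters. This happens for the univariate Haar, linear and quadratic systems and for the bivariate Haar system. In particular, no choice works for the bivariate linear and cubic systems used in practice. The algorithm of [1] never has a maximum principle. We then show that, for one missing pixel, the unavoidable amplification in the algorithm of [2] grows like the fourth root of the number of filters. The negative results are worst-case statements, and their test images have amplitudes that are large compared with the thresholds.

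Section 2 describes the frames and Section 3 the algorithms. Section 4 contains the main theorems. Section 5 treats joint thresholding, and Section 6 concludes. A localization estimate for the filters is proved in the appendix.

## 2 Tight Frames

We identify a filter $h$ with its generating polynomial $h(z)=\sum_jh(j)z^j$ and put $\widehat h(\omega)=h(e^{i\omega})$. The B-spline filters of order $k\ge1$, due to Ron and Shen [11], are

$$h_\nu(z)=2^{-k}\sqrt{\tbinom k\nu}\,(1-z)^\nu(1+z)^{k-\nu},\qquad 0\le\nu\le k .$$

The orders $k=1,2,3,4$ give the Haar, linear, quadratic and cubic systems. For $\alpha\in\Pi:=\{0,\dots,k\}^d$, let $h_\alpha=h_{\alpha_1}\otimes\dots\otimes h_{\alpha_d}$. There are $R=(k+1)^d$ such filters. The low-pass filter $b:=h_0$ is a probability vector on $\Pi$.

In one variable the binomial theorem gives $\sum_\nu h_\nu(z)h_\nu(z')=2^{-k}(1+zz')^k$. Hence

$$\sum_\alpha h_\alpha(i)h_\alpha(j)=b(j)\delta_{ij},\qquad\quad \sum_\alpha\langle h_\alpha,F\rangle^2=\sum_jb(j)F(j)^2\quad(F\in\mathbb R^\Pi).\tag{2.1}$$

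The filters of level $\ell$ are

$$g_{\ell,\alpha}(z)=h_\alpha(z^{2^{\ell-1}})\prod_{i=0}^{\ell-2}h_0(z^{2^i}).$$

Fix $L\ge1$. A *channel* is a filter $g=g_{\ell,\alpha}$ with $1\le\ell\le L$ and $\alpha\ne0$. Sums over $g$ run over all channels. For images $v:\mathbb Z^d\to\mathbb R$, put

$$W_gv(y)=\sum_jg(j)v(y+j),\qquad W_g^*c(x)=\sum_jg(j)c(x-j),\qquad \mathcal L=W_{g_{L,0}} .$$

By (2.1), $\mathcal L^*\mathcal L+\sum_gW_g^*W_g=I$.

Working on $\mathbb Z^d$ only simplifies the notation. For the even orders used in [1], Neumann boundary conditions amount to symmetric extension, so our range-preservation results carry over. Each of our counterexamples involves finitely many pixels, so it fits into every sufficiently large image.

## 3 Algorithms for Recovering Missing Data

Let $\tau_\lambda(x)=\operatorname{sgn}(x)\max(|x|-\lambda,0)$, and let $\operatorname{cl}_\lambda(x)=x-\tau_\lambda(x)$ be the projection onto $[-\lambda,\lambda]$. Give each channel a threshold $u_g>0$. One thresholding step is

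$$\mathcal Sv=\mathcal L^*\mathcal Lv+\sum_gW_g^*\tau_{u_g}(W_gv)=v-\mathcal Qv,\qquad \mathcal Qv=\sum_gW_g^*\operatorname{cl}_{u_g}(W_gv).$$

Note that $|\mathcal Qv|\le\beta:=\sum_gu_g\|g\|_1$.

Let $\mathcal N$ be finite, and let $P$ be multiplication by its indicator function. The bounded initial image $f^0$ consists of the data on $\Lambda$ and an initial guess on $\mathcal N$. The two algorithms are (3.8) and (3.9) of [1].

**Algorithm 1 (Basic iteration [2])**
$$f^{n+1}=(I-P)f^0+P\,\mathcal Sf^n .$$

**Algorithm 2 (Fixed low-frequency coefficients [1])**
$$f^{n+1}=(I-P)f^0+P\big(\mathcal Sf^n+\mathcal L^*\mathcal L(f^0-f^n)\big).$$

We say that $\mathcal S$ *preserves the range* if, for every closed interval, it maps images with values in that interval to images with values in it. Since $\mathcal S$ is odd and commutes with adding constants, this is equivalent to $\mathcal Sv\ge0$ for all $v\ge0$. In that case all iterates of Algorithm 1 stay in any closed interval containing the values of $f^0$, for every $\mathcal N$.

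To obtain counterexamples we use large amplitudes. Define the *score* of an image $v$ by

$$\sigma_g(v)=\sum_jg(j)\operatorname{sgn}\big(W_gv(-j)\big),\qquad \Sigma(v)=\sum_gu_g\sigma_g(v).$$

Then $|\sigma_g(v)|\le\|g\|_1$, and $\mathcal Q(Mv)(0)=\Sigma(v)$ for all large $M$. Let $\delta_x$ be the unit impulse at $x$, and let $\delta=\delta_0$. We will often use $W_g\delta_x(-j)=g(j+x)$.

**Lemma 3.1** *Let $\mathcal N=\{0\}$, $q(t)=\mathcal Q(f^0+t\delta)(0)$ and $\mu=\|g_{L,0}\|_2^2$. Then $q$ is nondecreasing. Algorithms 1 and 2 converge to $f^0+t^*\delta$, where $t^*$ is a zero of $q(t)$ and of $q(t)+\mu t$, respectively. In particular, if $v\ge0$, $v(0)=0$ and $\Sigma(v)>0$, then for $f^0=Mv$ with $M$ large both algorithms recover a negative value.*

**Proof:** We have $q(t)=\sum_{g,j}g(j)\operatorname{cl}_{u_g}\big(W_gf^0(-j)+tg(j)\big)$. So $q$ is nondecreasing, its Lipschitz constant is at most $\sum_g\|g\|_2^2=1-\mu$, and $q(\pm\infty)=\pm\beta$.

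Write $f^n=f^0+t_n\delta$. The algorithms read $t_{n+1}=t_n-q(t_n)$ and $t_{n+1}=t_n-q(t_n)-\mu t_n$. Both maps are continuous and nondecreasing, and both have a fixed point. Hence $t_n$ is monotone and converges to a fixed point. If $q(0)>0$, every fixed point is negative. □

## 4 Analysis of the Algorithms

We first construct range-preserving thresholds for $R\le4$, and then show that none exist for $R\ge5$. The third part treats Algorithm 2. The last part determines the size of the overshoot.

### 4.1 At Most Four Filters

Let $\mathcal S_1=I-\mathcal Q_1$ be the one-level operator, with thresholds $u=(u_\alpha)$. We say that it has *margin* $\gamma\ge0$ if

$$\mathcal S_1v\ge W_b^*\min(W_bv,\gamma)\qquad\text{for all }v\ge0 .$$

A positive margin leaves room for coarser levels.

**Lemma 4.1** *Suppose that $\mathcal S_1$ has margin $\gamma>0$ and that $|\mathcal Q_1v|\le\beta_1$ for all $v$. If $0<\theta\le\gamma/(\beta_1+\gamma)$, then the thresholds $\theta^{\ell-1}u$ at level $\ell$ make $\mathcal S$ preserve the range for every $L$.*

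**Proof:** We show by induction on $L$ that $\mathcal Qv\le\min\big(v,\beta_1/(1-\theta)\big)$ for $v\ge0$. This is clear for $L=1$. For $L>1$,

$$\mathcal Qv=\mathcal Q_1v+W_b^*\widetilde{\mathcal Q}(W_bv).$$

Here $\widetilde{\mathcal Q}$ acts on each coset of $2\mathbb Z^d$ as the $(L-1)$-level operator with all thresholds multiplied by $\theta$. By induction and homogeneity, for $w\ge0$,

$$\widetilde{\mathcal Q}w\le\min\big(w,\theta\beta_1/(1-\theta)\big)\le\min(w,\gamma).$$

The margin now gives $\mathcal Qv\le v$. Since $W_b^*$ is an average, we also get $\mathcal Qv\le\beta_1+\theta\beta_1/(1-\theta)=\beta_1/(1-\theta)$. □

Margins can be computed on patches. For $F\in\mathbb R^\Pi$, let $a_\alpha=\langle h_\alpha,F\rangle$ and $m=a_0$, and set

$$\widetilde F(j)=m+\sum_{\alpha\ne0}\frac{h_\alpha(j)}{b(j)}\,\tau_{u_\alpha}(a_\alpha).$$

Without thresholding, the right side equals $F(j)$ by (2.1). With $F_y=v(y+\cdot)$ we have

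$$\mathcal S_1v(x)=\sum_jb(j)\widetilde F_{x-j}(j).\tag{4.1}$$

So the margin is at least $\gamma$ if $\widetilde F\ge\min(m,\gamma)$ for every $F\ge0$.

**Lemma 4.2** *(a) If $m+x\ge0$, then $m+\tau_\lambda(x)\ge\min(m,\lambda)$.*

*(b) Let $m+x_i\ge0$ for $i=1,2,3$, and let $m+x_1+x_2+x_3\ge0$. Let $\gamma$ be the minimum of $\lambda_1+\lambda_2-\lambda_3$ over all orderings of the indices. Then $m+\sum_i\tau_{\lambda_i}(x_i)\ge\min(m,\gamma)$.*

**Proof:** If $x\ge-\lambda$, then $\tau_\lambda(x)\ge0$. Otherwise $\tau_\lambda(x)=x+\lambda$. This proves (a). It also proves (b) when at most one $x_i$ is less than $-\lambda_i$, because $\lambda_i\ge\gamma$. If, say, $x_1<-\lambda_1$ and $x_2<-\lambda_2$, use $\tau_{\lambda_3}(x_3)\ge x_3-\lambda_3$ to get the lower bound $\lambda_1+\lambda_2-\lambda_3$. □

**Theorem 4.3** *Let $R\le4$. Take the first-level thresholds proportional to the vector below, and multiply them by $\theta^{\ell-1}$ at level $\ell$. Then $\mathcal S$ preserves the range for every $L$.*

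| $(d,k)$ | first level | $\theta$ |
|---|---|---|
| $(1,1)$ | $1$ | $1/2$ |
| $(1,2)$ | $(\sqrt2,\,1)$ | $1/3$ |
| $(1,3)$ | $(2\sqrt3,\,2\sqrt3,\,1)$ | $1/29$ |
| $(2,1)$ | $(1,1,1)$ | $1/4$ |

*Moreover, let $L=1$. For $(d,k)=(1,2)$, the range is preserved if and only if $u_2\le\sqrt2\,u_1$. For $(d,k)=(2,1)$, it is preserved if and only if each of the three thresholds is at most the sum of the other two.*

**Proof:** We compute a margin in each case and apply Lemma 4.1 with $\beta_1=\sum_{\alpha\ne0} u_\alpha\|h_\alpha\|_1$. Throughout, $F\ge0$.

*Haar systems.* Here $h_\alpha(j)/b(j)=\pm1$ and $|a_\alpha|\le m$. For $d=1$, Lemma 4.2(a) gives $\gamma=\beta_1=u_1$. For $d=2$, Lemma 4.2(b) gives a nonnegative margin under the triangle inequalities. For equal thresholds $u$ it gives $\gamma=u$, with $\beta_1=3u$.

*Linear system.* We have $|a_2|\le m$ and $m+\sqrt2a_1+a_2=F(0)$. Also

$$\widetilde F(1)=m+\tau_{u_2}(-a_2),\qquad \widetilde F(0)=m+\sqrt2\,\tau_{u_1}(a_1)+\tau_{u_2}(a_2),$$

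and $\widetilde F(2)$ is the mirror image of $\widetilde F(0)$. Lemma 4.2(a) bounds $\widetilde F(1)$ below by $\min(m,u_2)$. The same bound holds for $\widetilde F(0)$ if $a_1\ge-u_1$. If $a_1<-u_1$, then $\widetilde F(0)\ge F(0)+\sqrt2u_1-u_2$. So $\min(u_2,\sqrt2u_1-u_2)$ is a margin whenever it is nonnegative. For $u_1=\sqrt2u_2$ we get $\gamma=u_2$ and $\beta_1=2u_2$.

*Quadratic system.* Here we combine two patches. Normalize $u_1=u_2=\sqrt3/4$ and $u_3=1/8$, so that $\beta_1=7/8$. Write $v_i=v(i)\ge0$. By (4.1), $64\,\mathcal S_1v(0)$ is the sum of $\Phi+3\Phi'$ and its mirror image, where

$$\Phi=\bar m+3\tau_2(A)+3\tau_2(B)+\tau_1(C),\qquad \Phi'=\bar m'+\tau_2(A')+\tau_2(B')+\tau_1(C'),$$

$$\begin{aligned}
\bar m&=v_0+3v_1+3v_2+v_3, & \bar m'&=v_{-1}+3v_0+3v_1+v_2,\\
A&=v_0+v_1-v_2-v_3, & A'&=v_{-1}+v_0-v_1-v_2,\\
B&=v_0-v_1-v_2+v_3, & B'&=-v_{-1}+v_0+v_1-v_2,\\
C&=v_0-3v_1+3v_2-v_3, & C'&=-v_{-1}+3v_0-3v_1+v_2 .
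\end{aligned}$$

The numbers $\bar m,\bar m'$ are eight times the patch means. The margin is therefore $1/32$ once we show that

$$\Phi+3\Phi'\ge\min(\bar m,\tfrac14)+3\min(\bar m',\tfrac14).\tag{4.2}$$

Lemma 4.2(b) gives $\Phi'\ge\min(\bar m',1)$. If $A,B\ge-2$, Lemma 4.2(a) gives $\Phi\ge\min(\bar m,1)$, and (4.2) follows.

Otherwise $v_1+v_2+v_3>2$, and

$$\Phi=8v_0-3\operatorname{cl}_2(A)-3\operatorname{cl}_2(B)-\operatorname{cl}_1(C)\ge\operatorname{cl}_1(-C).$$

If $\bar m'\ge1$, then $\Phi+3\Phi'\ge2$. If $\bar m'<1$, then $v_3>1$ and $-C\ge v_3-3\bar m'>1-3\bar m'$, so $\Phi+3\Phi'\ge1$. In both cases (4.2) holds.

*Necessity for $L=1$.* Range preservation forces $\Sigma(\delta_x)\le0$ for $x\ne0$. In the linear case, $\Sigma(\delta_2)=(u_2-\sqrt2u_1)/4$. In the bivariate Haar case, the points $x=(1,0),(0,1),(1,1)$ give the three triangle inequalities. □

For the univariate linear system, the rule $u_\nu\propto\|h_\nu\|_1$ of [1] gives $u_2=\sqrt2u_1$. It lies exactly on the boundary of the admissible set.

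### 4.2 More Than Four Filters

The thresholds are now arbitrary, so we look for a few images whose scores have a nonnegative sum in every channel. The first is a perturbed paraboloid, since quadratics are the classical obstruction to positivity. The second is an inverted paraboloid placed on a checkerboard.

**Theorem 4.4** *Let $R\ge5$ and $L\ge1$, and let the thresholds be any positive numbers. Then there is a bounded image $f^0\ge0$ with one missing pixel for which Algorithms 1 and 2 both recover a negative value. Consequently, positive thresholds that give Algorithm 1 a maximum principle exist if and only if $R\le4$.*

**Proof:** By Lemma 3.1, it suffices to find $v\ge0$ with $v(0)=0$ and $\Sigma(v)>0$. Only the values of $v$ on a fixed finite box matter. Note that $R\ge5$ means that $kd\ge4$ or $(d,k)=(3,1)$.

Let $p(x)=|x|^2$ and $\chi(x)=(-1)^{x_1+\dots+x_d}$. On the box, put

$$A=p-\varepsilon(1-\delta),\qquad B=(1-\chi)(K-p),$$

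where $\varepsilon>0$ is small and $K$ is the maximum of $p$ on the box. Both images are nonnegative and vanish at $0$.

Say that a filter has *type* $\alpha$ if its polynomial is divisible by $\prod_i(1-z_i)^{\alpha_i}$. A filter of nonzero type annihilates constants. If $|\alpha|:=\sum_i\alpha_i\ge2$, it maps $p$ to a constant. If in addition $\alpha$ is not of the form $2e_i$, it annihilates $p$.

The channel $g=g_{\ell,\alpha}$ has type $\alpha$. The filter $\chi g$ has type $\bar\alpha$, where $\bar\alpha=(k,\dots,k)-\alpha$ if $\ell=1$, and $\bar\alpha=(k,\dots,k)$ if $\ell\ge2$.

Since $W_gA(-j)=W_gp(-j)+\varepsilon g(j)$, for small $\varepsilon$ we have

$$\sigma_g(A)=\sigma_g(p)+\sum_{j:\ W_gp(-j)=0}|g(j)|.\tag{4.3}$$

We also have

$$W_gB=-W_gp-\chi\,W_{\chi g}(K-p).\tag{4.4}$$

If $|\alpha|\ge2$ and $|\bar\alpha|\ge2$, then $W_gB$ is a linear combination of $1$ and $\chi$, and hence so is its sign. As $\sum_jg(j)=\sum_j\chi(j)g(j)=0$, it follows that

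$$\sigma_g(B)=0\qquad\text{if }|\alpha|\ge2\text{ and }|\bar\alpha|\ge2.\tag{4.5}$$

We now distinguish three kinds of channels.

1. *$\alpha=e_i$.* Then $|\bar\alpha|\ge3$, or $\bar\alpha$ is a sum of two distinct unit vectors. By (4.4), $W_gB=-W_gp$. By (4.3), $\sigma_g(A)+\sigma_g(B)\ge0$.

2. *$\alpha=2e_i$.* Then $kd\ge4$, so $|\bar\alpha|\ge2$ and $\sigma_g(B)=0$. Since $W_gp$ is constant, $\sigma_g(A)\ge\sigma_g(p)=0$.

3. *All other $\alpha$.* Then $\sigma_g(A)=\|g\|_1$, so $\sigma_g(A)+\sigma_g(B)\ge0$. By (4.5), this sum is positive if $|\bar\alpha|\ge2$.

Thus $\Sigma(A)+\Sigma(B)>0$ as soon as one channel of the third kind has $|\bar\alpha|\ge2$. We can take:

- $\ell=1$ and $\alpha=e_1+e_2$, if $d\ge2$ and $kd\ge4$;
- $\ell=1$ and $\alpha=3$, if $d=1$ and $k\ge5$;
- $\ell=2$ and $\alpha=(k,\dots,k)$, if $L\ge2$.

Two cases remain.

*The case $(d,k,L)=(1,4,1)$.* Replace $B$ by $B'=B+\varepsilon(\delta_4+\delta_{-4})$. For $g=h_1$, the value $W_gB(-j)$ is a nonzero multiple of $j-2$, and $g(2)=0$. So $\sigma_g(B')=\sigma_g(B)$ for small $\varepsilon$. For $h_3$ and $h_4$, the sum of the two scores is still nonnegative, because $\sigma_g(A)=\|g\|_1$.

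The filter $g=h_2$ is a positive multiple of $(1,0,-2,0,1)$, and $B$ vanishes at even points. Hence $W_gB'(-j)$ is positive for $j=0,4$ and zero for $j=2$. This gives $\sigma_g(B')=g(0)+g(4)>0$. Therefore $\Sigma(A)+\Sigma(B')>0$.

*The case $(d,k,L)=(3,1,1)$.* Let $\chi_\alpha(x)=(-1)^{\alpha\cdot x}$, so that $h_\alpha=\chi_\alpha/8$ on $\{0,1\}^3$. For a basis $\mathcal B$ of $\mathbb F_2^3$, put

$$v=\sum_{\alpha\in\mathcal B}(1-\chi_\alpha)-\big(1-\mathbf 1_{2\mathbb Z^3}\big).$$

Then $v\ge0$ and $v(0)=0$. Since $\mathbf 1_{2\mathbb Z^3}=\frac18\sum_\alpha\chi_\alpha$, we have $W_{h_\alpha}v=(\frac18-\mathbf 1_{\alpha\in\mathcal B})\chi_\alpha$ for $\alpha\neq0$. So the score is $-1$ for $\alpha\in\mathcal B$ and $+1$ otherwise. Each nonzero $\alpha$ belongs to $3/7$ of all bases. The average of $\Sigma(v)$ over the bases is therefore $\frac17\sum_\alpha u_\alpha>0$.

The last assertion now follows from Theorem 4.3. □

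For specific thresholds, simpler images can suffice. Take $d=2$, $k=4$, $L=1$ and $u_\alpha=T\|h_\alpha\|_1$, which are the first-level thresholds of [1]. Direct evaluation gives $\Sigma(\delta_{(2,0)})=\frac{117}{64}T$. Thus, for a single pixel of height at least $256T$ on a black background, one thresholding step produces the value $-\frac{117}{64}T$ two pixels away.

### 4.3 Fixed Low-Frequency Coefficients

Theorem 4.4 leaves open whether Algorithm 2 has a maximum principle when $R\le4$. It does not.

**Theorem 4.5** *Fix any $d,k,L$ and any positive thresholds. For every $H>0$ there are a finite set $\mathcal N$ and a bounded image $f^0\ge0$ such that the limit of Algorithm 2 takes a value below $-H$.*

**Proof:** Let $\mathcal N=\{-n,\dots,n\}^d$. Constants in this proof do not depend on $n$.

Convolution with a nonzero filter is injective on finitely supported sequences. Hence $G=P\mathcal L^*\mathcal LP$ is positive definite on $\mathbb R^{\mathcal N}$. As in [1], the iteration is a contraction, since its Lipschitz constant is at most $\|P(I-\mathcal L^*\mathcal L)P\|=1-\lambda_{\min}(G)$. Its limit is $f^0+e$, where $e\in\mathbb R^{\mathcal N}$ is the unique solution of

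$$Ge+P\mathcal Q(f^0+e)=0.\tag{4.6}$$

Let $\phi=G^{-1}\delta$. We first show that $\phi$ is large and spread out. For $\psi\in\mathbb R^{\mathcal N}$ we have $\psi(0)=\langle\mathcal L\psi,\mathcal L\phi\rangle$. In particular,

$$\phi(0)=\|\mathcal L\phi\|_2^2,\qquad \psi(0)^2\le\|\mathcal L\psi\|_2^2\,\phi(0).$$

Take $\psi=\chi\prod_i(1-|x_i|/n)_+$. The polynomial of $\mathcal L$ is $\prod_i(1+z_i)/2$ times a factor bounded by one on the torus. So $\|\mathcal L\psi\|_2^2\le(2n)^{-d}$. It follows that

$$\phi(0)\ge(2n)^d,\qquad \|\mathcal L\phi\|_2^2/\|\phi\|_2^2\le1/\phi(0)\to0 .$$

This implies $\|\phi\|_1/\|\phi\|_2\to\infty$. Otherwise $|\widehat\phi|\le C\|\phi\|_2$ along a subsequence. Since the symbol of $\mathcal L$ vanishes only on a null set, we would then have $\|\mathcal L\phi\|_2\ge c\|\phi\|_2$, a contradiction.

Put $J=\sum_gu_g\|W_g\phi\|_1$. From $\phi=\delta+P\sum_gW_g^*W_g\phi$ we get $\|\phi\|_1\le1+CJ$. Therefore $J\to\infty$ and $\|\phi\|_\infty=o(J)$.

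Now let $v\ge0$, with $v(0)=0$, be a small generic perturbation of $(1-\delta)(\phi+\|\phi\|_\infty+1)$. Then no coefficient $W_gv(y)$ that involves a pixel of $\mathcal N$ vanishes. Moreover, $W_gv(y)$ has the sign of $W_g\phi(y)$ whenever the latter is nonzero and does not involve the pixel $0$. Set

$$e=-G^{-1}P\sum_gu_gW_g^*\operatorname{sgn}(W_gv).$$

For large $M$, this $e$ solves (4.6) with $f^0=Mv$. The number of coefficients involving the pixel $0$ does not depend on $n$. So the recovered value at $0$ is

$$e(0)=-\sum_gu_g\langle W_g\phi,\operatorname{sgn}W_gv\rangle\le-J+C\|\phi\|_\infty,$$

which tends to $-\infty$. □

### 4.4 Redundancy and the Size of the Overshoot

Let $\mathcal N=\{0\}$, and let $f^\infty$ be the limit of Algorithm 1. Define the *amplification*

$$\rho=\sup_{f^0\ne0}\frac{|f^\infty(0)|}{\|f^0\|_\infty}.$$

Constant images show that $\rho\ge1$, and the maximum principle would give $\rho=1$. In this subsection, $c$ and $C$ denote positive constants depending only on $d$.

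We need the fact that the filters are localized in space and frequency, uniformly in the order, level and index. It is proved in the appendix.

**Lemma 4.6** *Let $d=1$, $k\ge3$, $0\le\nu\le k$, $g=g_{\ell,\nu}$ and $\Delta=2^{\ell-1}\sqrt k$. There are $\omega_*\in[0,\pi]$ and $j_*\in\mathbb R$ such that, for all $K\ge1$,*

$$\int_{-\pi}^\pi\big(1+\Delta^2(|\omega|-\omega_*)^2\big)|\widehat g(\omega)|^2\,d\omega\le\frac C\Delta\|g\|_1^2,\qquad \sum_{|j-j_*|>K\Delta}|g(j)|\le\frac C{\sqrt K}\|g\|_1 .$$

**Theorem 4.7** *(a) For all $k$, all $L$ and all positive thresholds, $\rho\ge c\,R^{1/4}$.*

*(b) If $L=1$ and all thresholds are equal, then $\rho\le C\,R^{1/4}$.*

**Proof of (a):** We construct a uniformly small chirp that looks, to most channels, like a negative impulse of fixed height. The algorithm then cancels this apparent impulse. Since $\rho\ge1$, we may assume $k\ge3$.

Fix a real trigonometric polynomial $\Gamma$ with mean zero such that $\Gamma\le-2$ on at least three quarters of the circle. One can take $\Gamma=4(\mathcal F-1)$, where $\mathcal F$ is a Fejér kernel of large degree. Let $\lambda=\varepsilon\sqrt k$. For a phase $\xi$, define the real even sequence $w$ by

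$$\widehat w(\omega)=\Gamma(\lambda|\omega|^2+\xi),\qquad\omega\in[-\pi,\pi]^d.$$

Van der Corput's lemma [13, Chapter VIII] states that $|\int e^{i\psi}|\le C\lambda^{-1/2}$ over any interval on which the real phase satisfies $|\psi''|\ge\lambda$. Apply it in each variable to each term of $\Gamma$. As $\Gamma$ has no constant term, we obtain

$$\|w\|_\infty\le C\lambda^{-d/2}.\tag{4.7}$$

Let $g$ be a channel. Apply Lemma 4.6 to its $d$ factors to get vectors $\omega_*$ and $j_*$. Put $\Gamma_g=\Gamma(\lambda|\omega_*|^2+\xi)$, and write

$$W_gw(-j)=(g*w)(j)=\Gamma_g\,g(j)+r(j).$$

We have $|\widehat w(\omega)-\Gamma_g|\le C\lambda\sum_i\big||\omega_i|-\omega_{*,i}\big|$. Parseval's identity and Lemma 4.6 then give

$$\|r\|_2\le C\lambda\Delta^{-1-d/2}\|g\|_1\le C\varepsilon\Delta^{-d/2}\|g\|_1 .$$

Let $E=\{j:|r(j)|\ge|g(j)|\}$. We use the Cauchy–Schwarz inequality on the cube $|j-j_*|_\infty\le K\Delta$, and Lemma 4.6 outside it. This yields

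$$\sum_{j\in E}|g(j)|\le\big(CK^{d/2}\varepsilon+CK^{-1/2}\big)\|g\|_1\le\tfrac16\|g\|_1,$$

where we first fix $K$ large and then $\varepsilon$ small, depending only on $d$.

Let $v=w+\delta$, so that $W_gv(-j)=(1+\Gamma_g)g(j)+r(j)$. If $\Gamma_g\le-2$, this has the sign of $-g(j)$ for $j\notin E$. In that case $\sigma_g(v)\le-\frac23\|g\|_1$. Averaging over $\xi$, every channel has mean score at most

$$\big(-\tfrac34\cdot\tfrac23+\tfrac14\big)\|g\|_1=-\tfrac14\|g\|_1 .$$

Hence $\Sigma(v)\le-\beta/4$ for some $\xi$.

Take $f^0=Mw$ with $M$ large. In Lemma 3.1 we then have $q(M)=\Sigma(v)<0$, so $t^*>M$. By (4.7),

$$\rho\ge\|w\|_\infty^{-1}-1\ge c\,k^{d/4}-1 .$$

Together with $\rho\ge1$, this proves (a).

**Proof of (b):** By scaling, assume $\|f^0\|_\infty=1$, with an arbitrary common threshold $u$. By Lemma 3.1 and symmetry, it suffices to show that $q(t)>0$ for $t\ge KR^{1/4}$, where $K$ depends only on $d$.

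Write $h=h_\alpha(j)$ and $w=W_{h_\alpha}f^0(-j)$. Unmarked sums run over $\alpha\ne0$ and $j\in\Pi$, so that $q(t)=\sum h\operatorname{cl}_u(w+th)$. For each $j$, (2.1) gives

$$\sum_\alpha h^2\le b(j),\qquad \sum_\alpha w^2\le1 .$$

The Gaussian upper bound for binomial probabilities gives $\sum_jb(j)^{1/4}\le CR^{3/8}$ and $\sum_jb(j)^{1/2}\le CR^{1/4}$. In one variable, Stirling's formula gives

$$\|h_\nu\|_1^2\ge\max|\widehat h_\nu|^2=\tbinom k\nu(\nu/k)^\nu(1-\nu/k)^{k-\nu}\ge c\,k^{-1/2}.$$

Hence $\sum|h|\ge cR^{3/4}$.

Put $\bar h=\varepsilon R^{-3/4}$ and $\eta=\operatorname{cl}_u(t\bar h/2)>0$. Call a term *bad* if $|w|>t|h|/2$. A term that is not bad is nonnegative, and it is at least $\eta|h|$ if $|h|\ge\bar h$. By the monotonicity of $\operatorname{cl}_u$ and its concavity on $[0,\infty)$, a bad term is at least

$$-|h|\operatorname{cl}_u(|w|)\ge-\eta|h|\big(1+2|w|/(t\bar h)\big).$$

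Therefore

$$\frac{q(t)}\eta\ge\sum|h|-\sum_{|h|<\bar h}|h|-2\sum_{\rm bad}|h|-\frac2{t\bar h}\sum|hw| .$$

Hölder's inequality in $\alpha$ bounds the three error terms:

$$\begin{aligned}
\sum_{|h|<\bar h}|h|&\le\bar h^{1/2}\sum|h|^{1/2}\le\bar h^{1/2}R^{3/4}\sum_jb(j)^{1/4}\le C\varepsilon^{1/2}R^{3/4},\\
\sum_{\rm bad}|h|&\le(2/t)^{1/2}\sum|hw|^{1/2}\le(2R/t)^{1/2}\sum_jb(j)^{1/4}\le CK^{-1/2}R^{3/4},\\
\frac2{t\bar h}\sum|hw|&\le\frac2{t\bar h}\sum_jb(j)^{1/2}\le\frac C{K\varepsilon}R^{3/4}.
\end{aligned}$$

Choosing $\varepsilon$ small and then $K$ large gives $q(t)>0$. □

Part (a) extends to Algorithm 2 with many levels. Suppose that thresholds are prescribed at all levels with $\sum_gu_g\|g\|_1<\infty$, as in [1]. Choose $L_0$ so that the levels beyond $L_0$ contribute at most $\beta_0/8$ to this sum, where $\beta_0$ is the contribution of the first $L_0$ levels. Choose $\xi$ and $M$ for $L_0$ as above. For $L\ge L_0$ we have $\mu\le2^{-Ld}$, and so

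$$q(M)+\mu M\le-\beta_0/8+2^{-Ld}M .$$

The right side is negative for all sufficiently large $L$. For those $L$, Algorithm 2 obeys the same lower bound.

## 5 Joint Thresholding

The obstruction in Theorem 4.4 comes from treating the channels separately. Following the coupled shrinkage of [8, 14] and the isotropic shrinkage of [4], collect the high-pass coefficients at one position of level $\ell$ into a vector $a$. Replace it by $(1-u_\ell/\|a\|_2)_+\,a$.

**Proposition 5.1** *Let $d,k,L$ be arbitrary. Let $u_\ell=\theta^{\ell-1}u$, where $u>0$ and $0<\theta\le\big(1+\sqrt{2^{kd}R}\big)^{-1}$. Then joint thresholding preserves the range. Hence Algorithm 1, run with this operator, has the maximum principle.*

**Proof:** On a patch $F\ge0$, (2.1) gives $\widetilde F=m+\kappa(F-m)$, where $\kappa=(1-u/\|a\|_2)_+$. Since $b\ge2^{-kd}$,

$$\|a\|_2^2\le\sum_jb(j)F(j)^2\le2^{kd}m^2 .$$

Thus $\widetilde F\ge(1-\kappa)m\ge\min(m,2^{-kd/2}u)$, and the margin is at least $2^{-kd/2}u$. By (2.1) and the Cauchy–Schwarz inequality,

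$$|\mathcal Q_1v|\le u\sum_j\sqrt{b(j)}\le u\sqrt R .$$

The proof of Lemma 4.1 applies without change. □

For the bivariate linear and cubic systems, this allows $\theta=1/13$ and $\theta=1/81$, respectively. We do not claim that these ratios are optimal.

## 6 Conclusion

For tensor product B-spline framelets with channelwise soft thresholding, the basic recovery algorithm can be given a maximum principle exactly when there are at most four filters per level. Fixing the low-frequency coefficients destroys the principle in every case. For one missing pixel, no choice of thresholds or levels keeps the worst-case amplification of the basic algorithm below order $R^{1/4}$. Within this family, therefore, high redundancy forces large worst-case overshoot.

This conclusion depends on both the frame and the shrinkage rule. Joint thresholding avoids it. So does one level of the two-tap framelets of [7], for which each thresholded value is a convex combination of pixel values.

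## Appendix

**Proof of Lemma 4.6:** Put $D=2^{\ell-1}$ and $t=D\omega/2$, and let $j_*$ be the midpoint of the support of $g$. After rescaling $g$, the function $e^{-ij_*\omega}\widehat g(\omega)$ equals, up to a constant of modulus one,

$$G(t)=\sin^\nu t\,\cos^{k-\nu}t\;\varphi(t)^k,\qquad \varphi(t)=\prod_{i=1}^{\ell-1}\cos\frac t{2^i}=\frac{\sin t}{D\sin(t/D)} .$$

By symmetry, we consider only $0\le t\le D\pi/2$. Let $s\in[0,\pi/2]$ be the distance from $t$ to $\pi\mathbb Z$. Then

$$|G(t)|=G(s)\,r^k,\qquad r=\frac{\sin(s/D)}{\sin(t/D)}\le1 .$$

For $t\le\pi/2$ we have $s=t$ and $r=1$. For $t>\pi/2$ we have $D\ge2$, and

$$r\le\frac{\pi s}{2t},\qquad \frac1r\ge1+\frac{t-s}7 .\tag{A.1}$$

The first inequality follows from $2x/\pi\le\sin x\le x$ on $[0,\pi/2]$. The second follows from $\sin(s/D)\le\pi/(2D)$ and

$$\sin\frac tD-\sin\frac sD=2\cos\frac{t+s}{2D}\sin\frac{t-s}{2D}\ge2\cos\frac{3\pi}8\cdot\frac{t-s}{\pi D}.$$

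*Frequency localization.* Let $s_*$ maximize $G$ on $[0,\pi/2]$, so that $G(s_*)\le\|g\|_1$. On $(0,\pi/2)$ we have $(\log G)''\le-k$. Hence $G(s)\le\|g\|_1e^{-k(s-s_*)^2/2}$. Combining this with (A.1) and $(x+y)^2\le50(x^2+y^2/49)$ gives

$$|G(t)|\le\|g\|_1\big(1+(t-s_*)^2/50\big)^{-k/2}.$$

Integration yields the first assertion, with $\omega_*=2s_*/D$. It also yields

$$\int_0^{\pi/2}G^2\le Ck^{-1/2}\|g\|_1^2 .\tag{A.2}$$

*Spatial localization.* The function $G^2$ is even about both endpoints of $[0,D\pi/2]$. Integration by parts therefore gives $2\int G'^2=\int VG^2$, where

$$V=-(\log|G|)''=\frac\nu{\sin^2t}+\frac{k-\nu}{\cos^2t}+k\Big(\frac1{\sin^2t}-\frac1{D^2\sin^2(t/D)}\Big).$$

For $t\le\pi/2$, the last bracket equals $\sum_{i=1}^{\ell-1}4^{-i}\sec^2(t/2^i)\le1$. For $t>\pi/2$, it is at most $1/\sin^2s\le3/r^2$ by (A.1). Also by (A.1), the sum of $r^2$ over all $t$ with a given $s$ is bounded by an absolute constant. Since $r^{2k}\le r^{2k-2}\le r^2$, we obtain

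$$\int_0^{D\pi/2}G'^2\le C\int_0^{\pi/2}\Big(\frac\nu{\sin^2s}+\frac{k-\nu}{\cos^2s}+k\Big)G^2\,ds .\tag{A.3}$$

On $(0,\pi/2)$ we have $G'/G=\nu\cot s-(k-\nu)\tan s-k\zeta(s)$, where $\zeta=-\varphi'/\varphi$ satisfies $0\le\zeta\le\tan s$. If $\nu\ge1$, integrating $(G^2\cot s)'$ over $(0,\pi/2)$ gives

$$(2\nu-1)\int\frac{G^2}{\sin^2s}=2k\int(1+\zeta\cot s)G^2\le4k\int G^2 .$$

If $\nu\le k-1$, integrating $(G^2\tan s)'$ gives

$$\big(2(k-\nu)-1\big)\int\frac{G^2}{\cos^2s}=2k\int(1-\zeta\tan s)G^2\le2k\int G^2 .$$

By (A.2), the right side of (A.3) is thus at most $C\sqrt k\,\|g\|_1^2$. Parseval's identity now gives

$$\sum_j(j-j_*)^2g(j)^2=\frac D{2\pi}\int_0^{D\pi/2}G'^2\le C\Delta\|g\|_1^2 .$$

The second assertion follows from the Cauchy–Schwarz inequality, because $\sum_{|j-j_*|>K\Delta}(j-j_*)^{-2}\le C/(K\Delta)$. □
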